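# NONPARAMETRIC ESTIMATION IN THE COX MODEL, UNIFORMLY IN THE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized partial likelihood estimator in a Cox model with $d$-dimensional time dependent covariates on a regular bounded domain. The at-risk density is assumed to be bounded above and below and of bounded variation in time. Suppose the penalty integrates squared derivatives of integer order $m>d/2$ over the domain, and the log relative risk is merely bounded. Then the squared stochastic error in the Sobolev norm of order $bm$, $0\le b\le 1$, is $O_p(n^{-1}\mu^{-(b+d/2m)})$. This holds with no logarithmic loss, uniformly over all small smoothing parameters $\mu$ for which $n\mu^{d/2m}$ is bounded away from zero. For right censored data with time independent covariates, this range is necessary for the $L_2$ bound. We also bound the systematic error and give $L_k$ and supremum norm bounds. For general Sobolev penalties of real order $m>d/2$, and a log relative risk of smoothness above $d/2$, the uniform Sobolev bounds hold when $n\mu^{d/m}\to\infty$.

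*AMS subject classifications.* Primary 62G05; secondary 62G20, 62N02.

*Key words and phrases.* Cox model, penalized partial likelihood, rates of convergence, smoothing parameter, large-scale regularity.

## 1. Introduction

In the counting process version of the Cox (1972) model, due to Andersen and Gill (1982), $n$ subjects are followed over the period $[0,1]$. Subject $i$ has a counting process $N_i$, a predictable at-risk indicator $y_i$, and a predictable covariate process $x_i$ with values in $X\subset\mathbb R^d$. The multivariate counting process $(N_1,\dots,N_n)$ has intensities

$$\lambda_i(t)=y_i(t)\exp\{\theta_0(x_i(t))\}\lambda_0(t). \tag{1.1}$$

The baseline hazard $\lambda_0$ is a nuisance parameter, and the log relative risk $\theta_0$ is to be estimated.

O'Sullivan (1993) obtained rates of convergence for a penalized partial likelihood estimator of $\theta_0$. With a view to data dependent smoothing, he made them uniform in the smoothing parameter, at the cost of a logarithmic factor and on a restricted range. This paper removes the logarithm. For derivative penalties it also finds the largest possible range and dispenses with smoothness of $\theta_0$ in the stochastic bound.

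### 1.1. The estimator and the assumptions

Write $\nu\phi=\int\phi\,d\nu$. Define the event measure and the at-risk measures by

$$P_n\phi=\frac1n\sum_{i=1}^n\int_0^1\phi(x_i(t))\,dN_i(t),\qquad R_{nt}\phi=\frac1n\sum_{i=1}^n y_i(t)\phi(x_i(t)), \tag{1.2}$$

and let $\bar N=n^{-1}\sum_iN_i$. Their expectations are denoted by $P$, $R_t$ and $N_0$. With $s_n(\theta,t)=R_{nt}e^\theta$ and $s(\theta,t)=R_te^\theta$, the negative log partial likelihood and its limit are

$$l_n(\theta)=\int\log s_n(\theta,t)\,d\bar N(t)-P_n\theta,\qquad l(\theta)=\int\log s(\theta,t)\,dN_0(t)-P\theta. \tag{1.3}$$

Given a penalty $J$ on a space $\Theta$, the estimator $\theta_{n\mu}$ minimizes $l_{n\mu}=l_n+\mu J$, and $\theta_\mu$ minimizes $l_\mu=l+\mu J$.

**Assumption A (Measurement model).**

(i) The triples $(N_i,y_i,x_i)$ are iid with a fixed law.

(ii) $0<\int_0^1\lambda_0<\infty$. The function $\theta_0$ is bounded and measurable, and $\int_X\theta_0=0$.

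(iii) $R_t$ has a density $q(x,t)$ on $X$ with $0<k_1\le q\le k_2$. For each $x$, the total variation of $t\mapsto q(x,t)$ is at most $k_2$.

(iv) $X$ is bounded, open and connected, and either is convex or has a $C^1$ boundary. Coordinates are chosen so that $X\subset[0,1)^d$.

For $0\le b\le1$, let $\|\cdot\|_b$ be the norm of the Sobolev space $W_2^{bm}(X)$, defined by restriction from $\mathbb R^d$. Thus $\|\cdot\|_0$ is the $L_2$ norm and $\|\cdot\|_1$ is the $W_2^m$ norm. Other Lebesgue norms are written $\|\cdot\|_{L_k}$.

**Assumption B (Parameter space).** For a real number $m>d/2$, $\Theta=\{\theta\in W_2^m(X):\int_X\theta=0\}$. The penalty is $J(\theta)=a(\theta,\theta)/2$, where $a$ is a symmetric nonnegative bilinear form and $a(\theta,\theta)+\|\theta\|_0^2\asymp\|\theta\|_1^2$ on $\Theta$.

These conditions are weaker than those of O'Sullivan (1993). We call the penalty *local* if $m$ is an integer and

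$$a(\theta,\phi)=\sum_{|\alpha|\le m}\int_Xa_\alpha\,\partial^\alpha\theta\,\partial^\alpha\phi. \tag{1.4}$$

Here the $a_\alpha$ are bounded nonnegative measurable functions, bounded away from zero when $|\alpha|=m$, and $a_0$ is constant. Examples are the polynomial smoothing spline penalties and the thin plate penalty integrated over $X$.

### 1.2. Asymptotic convergence results

Put $v_n(\mu)=n^{-1}\mu^{-d/2m}$. Below, $M$, $\beta$ and $\mu_0$ are positive constants, and $A_n$ is a random variable with $A_n=O_p(1)$. None of them depends on $\mu$ or $b$. They may depend on the model, the penalty and the other fixed indices. Lemma 2.3 shows that, with probability tending to one, $\theta_{n\mu}$ and $\theta_\mu$ exist and are unique for all $\mu>0$.

**Theorem 1.** *Suppose Assumptions A and B hold and the penalty is local. Fix $\kappa>0$ and $p\in[0,1]$.*

*(i) For $\mu\le\mu_0$ we have $\|\theta_\mu\|_{L_\infty}\le M$. If $\theta_0\in W_2^{mp}(X)$, then*

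$$\|\theta_\mu-\theta_0\|_b^2\le M\mu^{p-b}\|\theta_0\|_p^2,\qquad 0\le b\le p. \tag{1.5}$$

*If $p>0$ and $\theta_0$ is the restriction of a function with finite Hölder norm in $C^{mp}(\mathbb R^d)$, then $\|\theta_\mu-\theta_0\|_{L_\infty}^2\le M\mu^p$.*

*(ii) With probability tending to one, simultaneously for all $\mu\le\mu_0$ with $n\mu^{d/2m}\ge\kappa$ and all $b\in[0,1]$,*

$$\|\theta_{n\mu}-\theta_\mu\|_b^2\le(M+A_n\mu^\beta)\,\mu^{-b}v_n(\mu). \tag{1.6}$$

*(iii) Let $|\alpha|<m-d/2$ and $2\le k<\infty$. With probability tending to one, for all $\mu$ in the same range,*

$$\|\partial^\alpha(\theta_{n\mu}-\theta_\mu)\|_{L_k}^2\le(M+A_n\mu^\beta)\,\mu^{-|\alpha|/m}v_n(\mu). \tag{1.7}$$

*For $k=\infty$ this holds with an extra factor $\log(1/\mu)$, for all $\mu\le\mu_0$ with $n\mu^{d/2m}\ge\kappa\log n$.*

The range in (ii) cannot be enlarged. By *right censored data* we mean that $x_i(t)\equiv x_i$, $y_i(t)=1\{T_i\ge t\}$ and $N_i(t)=\delta_i1\{T_i\le t\}$, with $T_i\in[0,1]$ and $\delta_i\in\{0,1\}$.

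**Theorem 2.** *Suppose Assumptions A and B hold, the penalty is local and the data are right censored. Let $\xi_0=2m/\max(d,2m-d)$, so that $\xi_0>1$. If $v_n(\mu_n)\to\infty$ and $v_n(\mu_n)\le n$, then for every $\xi<\xi_0$,*

$$\|\theta_{n\mu_n}-\theta_{\mu_n}\|_0^2\,/\,v_n(\mu_n)^{\xi}\to\infty\quad\text{in probability}.$$

*Consequently, for any sequence $\mu_n\to0$, there is a $\mu_0>0$ with*

$$\sup_{\mu\in[\mu_n,\mu_0]}\frac{\|\theta_{n\mu}-\theta_\mu\|_0^2}{v_n(\mu)}=O_p(1)$$

*if and only if $\liminf_n n\mu_n^{d/2m}>0$.*

The logarithm can also be removed when the penalty is not local.

**Theorem 3.** *Suppose Assumptions A and B hold and $\theta_0\in W_2^{mp}(X)$ with $d/2m<p\le1$. Then (1.5) holds for $\mu\le\mu_0$. If $n\mu_n^{d/m}\to\infty$, then with probability tending to one (1.6) holds for all $\mu\in[\mu_n,\mu_0]$ and all $b\in[0,1]$.*

Theorems 1 and 3 follow from Theorems 3.1 and 3.3. Theorem 2 is proved at the end of Section 3.

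### 1.3. Discussion and outline of the paper

The closest earlier results are Theorem 1 of O'Sullivan (1993) and Theorem 4 of Underwood et al. (2025). The latter is a finite sample bound on the total error for general reproducing kernels. It concerns one value of $\mu$, although its sub-Gaussian tail permits a union bound over a grid. For Sobolev penalties the results compare as follows.

| | O'Sullivan | Underwood et al. | Theorem 1 (local penalty) |
|---|---|---|---|
| Covariates | time dependent | time independent | time dependent |
| Order | $m>3d/2$ | $m>d/2$ | $m>d/2$ |
| Condition on $\theta_0$ | $mp>3d/2$ | $p=1$ | bounded, any $p\in[0,1]$ |
| Sobolev norms | $b<(p-d/2m)/2$ | $b\le1$ | $b\le1$ in (1.6) |
| Range of $\mu$ | needs $n\mu^{2d/m}\to\infty$ | $n\mu^{d/m}\ge C$ | $n\mu^{d/2m}\ge\kappa$ |
| Uniformity in $\mu$ | factor $\log(1/\mu_n)$ | fixed $\mu$ | no loss |

For cubic splines the lower limits on $\mu$ in the three columns are of order $n^{-1}$, $n^{-2}$ and $n^{-4}$.

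Rates in the Cox model were also obtained by Huang, Kooperberg, Stone and Truong (2000) for unpenalized splines, and by Du, Ma and Liang (2010) and Liu, Mao and Zhao (2020) for smoothing splines. Huang and Su (2021) treat penalized splines for a large class of concave likelihoods. In least squares regression, Eggermont and LaRiccia (2006) give univariate supremum norm bounds that are uniform in the smoothing parameter, and Fischer and Steinwart (2020) treat targets outside the penalty space.

Because (1.6) is simultaneous, it applies to any data dependent $\mu$ in its range. For $p>0$, taking $\mu\asymp n^{-2m/(2mp+d)}$ gives

$$\|\theta_{n\mu}-\theta_0\|_b^2=O_p\big(n^{-2m(p-b)/(2mp+d)}\big),\qquad 0\le b\le p.$$

This covers discontinuous relative risks, such as threshold effects. In the Hölder case, taking $\mu\asymp(\log n/n)^{2m/(2mp+d)}$ gives the supremum norm rate $(\log n/n)^{mp/(2mp+d)}$. These exponents agree with the optimal ones of Stone (1982) for regression.

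We do not claim that the range in Theorem 3 is optimal, or that the failure in Theorem 2 occurs for every time dependent covariate process.

The usual analysis keeps the likelihood nearly quadratic by controlling the supremum norm through Sobolev's inequality. This requires $n\mu^{d/m}$ to be large. We instead write the score equation in the Poisson form associated with Breslow (1974) and treat it as a nonlinear elliptic equation, passing from large balls to small ones. The iteration is of Caccioppoli–Campanato type [Giaquinta (1983)]. The idea of stopping it at a random minimal radius comes from stochastic homogenization [Armstrong and Smart (2016)].

Two features of the Cox model need further argument. The curvature of the likelihood vanishes where the fit is very negative, and the risk set weights couple all points of $X$. Theorem A.1 in the Appendix deals with the first, and Step 2 of Theorem 3.3 with the second. Section 2 sets up the norms and the probabilistic estimates, and Section 3 contains the error analysis.

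## 2. Theoretical framework

The letters $c$ and $C$ denote positive deterministic constants that do not depend on $n$, $\mu$ or location. We abbreviate "with probability tending to one" to whp. None of the events used depends on $\mu$, and each proof uses finitely many of them.

### 2.1. Convergence norms

For a dyadic number $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_r$ be the partition of $[0,1)^d$ into cubes $Q=z+r[0,1)^d$. Let $\|\phi\|_Q$ be the infimum of $\|\psi\|_{W_2^m((0,1)^d)}$ over all $\psi$ with $\phi(x)=\psi((x-z)/r)$ on $Q\cap X$. Since $m>d/2$,

$$\sup_{Q\cap X}|\phi|\le C\|\phi\|_Q,\qquad\|\phi\psi\|_Q\le C\|\phi\|_Q\|\psi\|_Q,\qquad\|e^\phi\|_Q\le Ce^{C\|\phi\|_Q}. \tag{2.1}$$

A bounded Lipschitz domain has a single extension operator $\phi\mapsto\phi^e$ that is bounded on all $L_k$, $1\le k\le\infty$, and on all the Sobolev spaces used here [Stein (1970), Chapter VI, with interpolation for fractional orders]. By scaling,

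$$\|\phi\|_Q\le C|Q|^{-1}\int_Q|\phi^e|+C|Q|^{-1/2}r^m|\phi^e|_{m,Q},$$

where $|\cdot|_{m,Q}$ is the Sobolev–Slobodeckij seminorm of order $m$. The square of this seminorm is superadditive over disjoint cubes. Put $\|\phi\|_{(r)}=\|\phi\|_0+r^m\|\phi\|_1$. Then

$$\sum_{Q\in\mathcal D_r}|Q|\,\|\phi\|_Q^2\le C\|\phi\|_{(r)}^2, \tag{2.2}$$

and, for any disjoint dyadic cubes with sides $r_Q$,

$$\sum|Q|\,\|\phi\|_Q\le C\|\phi\|_{L_1}+C\Big(\sum|Q|r_Q^{2m}\Big)^{1/2}\|\phi\|_1. \tag{2.3}$$

Interpolation, (2.2) and Assumption B give, for $\phi\in W_2^m$ and $\theta\in\Theta$,

$$\|\phi\|_b\le Cr^{-mb}\|\phi\|_{(r)},\qquad\|\phi\|_{L_\infty}\le Cr^{-d/2}\|\phi\|_{(r)},\qquad\|\theta\|_1^2\le C\{J(\theta)+\|\theta\|_{L_1}^2\}. \tag{2.4}$$

For a signed measure $\nu$ on $X$, define the Hilbertian seminorm

$$\|\nu\|_Q^*=|Q|^{-1}\sup\Big\{\Big|\int_Q\psi\Big(\frac{x-z}r\Big)d\nu(x)\Big|:\|\psi\|_{W_2^m((0,1)^d)}\le1\Big\}.$$

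Thus $|\int_Q\phi\,d\nu|\le|Q|\,\|\nu\|_Q^*\|\phi\|_Q$.

Let $\mathcal L$ be the class of 1-Lipschitz functions $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$. Suppose $\nu,\nu'\ge0$ and $\nu'$ has density at most $C$. For every $\varepsilon>0$,

$$\sup_{\chi\in\mathcal L}\Big|\int_Q\chi(\phi)\,d(\nu-\nu')\Big|\le(\varepsilon+C_\varepsilon\|\nu-\nu'\|_Q^*)\,|Q|\,\|\phi\|_Q. \tag{2.5}$$

To see this, reduce by homogeneity to $\|\psi\|_{W_2^m}\le1$. The functions $\chi\circ\psi$ are then uniformly bounded and equicontinuous, so they have arbitrarily fine finite nets of smooth functions in the supremum norm. Apply the dual bound to the net. For the approximation error use $(\nu+\nu')(Q)\le C(1+\|\nu-\nu'\|_Q^*)|Q|$.

Two scales recur. We let $r_n$ be the smallest dyadic number with $nr_n^d\ge1$, and $h=h(\mu)$ the smallest dyadic number with $\kappa h^d\ge\mu^{d/2m}$. In Theorem 3 take $\kappa=1$. Then $h^{2m}\asymp\mu$, and $n\mu^{d/2m}\ge\kappa$ implies $h\ge r_n$. On $\Theta$ we have $\|\theta\|_{(h)}^2\asymp\|\theta\|_0^2+\mu J(\theta)$.

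### 2.2. Bounds on empirical fluctuations

For a function $u$ of time, let $|u|_n=(\int u^2d\bar N)^{1/2}$. Whp, $c\le\bar N(1)\le C$. For nonnegative predictable $u$, (1.1) gives

$$E\int u\,d\bar N\le C\sup_tEu(t). \tag{2.6}$$

We measure the noise on a cube by

$$\zeta_Q=\sup_t|\bar N(t)-N_0(t)|+\|P_n-P\|_Q^*+\big|\,\|R_{nt}-R_t\|_Q^*\,\big|_n. \tag{2.7}$$

Put $z_k(r)=(\sum_{Q\in\mathcal D_r}|Q|\zeta_Q^k)^{1/k}$ and $z_\infty(r)=\max_{Q\in\mathcal D_r}\zeta_Q$. These are nondecreasing in $k$. The following lemma is proved in the Appendix.

**Lemma 2.1.** *For $2\le k<\infty$ there are $C,\beta>0$ and $A_n=O_p(1)$ such that whp*

$$z_k(r)\le(C+A_nr^\beta)(nr^d)^{-1/2}\quad\text{for all dyadic }r\ge r_n.$$

*For $k=\infty$ the same holds with an extra factor $\{\log(e/r)\}^{1/2}$, for all dyadic $r$ with $nr^d\ge\log n$.*

Given $\eta>0$, call $Q$ *bad* if $\zeta_Q>\eta$, and let $b_\eta(r)$ be the total volume of the bad cubes in $\mathcal D_r$. Also let

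$$\Delta_t(\phi)=\sup_{\chi\in\mathcal L}|(R_{nt}-R_t)\chi(\phi)|.$$

**Lemma 2.2.** *For fixed $\eta,j,\varepsilon>0$, the following hold whp.*

*(a) $\sum_{r\ge r_n}(r/r_n)^jb_\eta(r)\le C_{\eta,j}$. Also, no cube of a given fixed side is bad.*

*(b) For all $\phi\in\Theta$,*

$$|(P_n-P)\phi|+|\Delta(\phi)|_n\le\varepsilon\|\phi\|_{L_1}+C_\varepsilon r_n^mJ(\phi)^{1/2}.$$

*(c) There is a dyadic $r_n'\le Cr_n$ such that $|(R_{nt}-R_t)(S)|\le k_1|X|/4$ for every event time $t$ and every union $S$ of cubes in $\mathcal D_{r_n'}$.*

**Proof.** (a) Choose $k\ge2$ with $dk/2\ge j+1$. Since $b_\eta(r)\le\eta^{-k}z_k(r)^k$, the sum is at most

$$\eta^{-k}\sum_{r\ge r_n}(r_n/r)(C+A_nr^\beta)^k\le C_{\eta,j}+o_p(1).$$

For fixed $r$ we have $z_2(r)=o_p(1)$, which gives the second claim.

(b) Use a Calderón–Zygmund stopping rule. Starting from the unit cube, subdivide a cube whenever its side exceeds $r_n$ and none of its children is bad. No terminal cube is bad, and each one either has side $r_n$ or has a bad child. By (a), the terminal cubes satisfy $\sum|Q|r_Q^{2m}\le C_\eta r_n^{2m}$.

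By (2.5) and Minkowski's inequality, the left side of (b) is at most $(C\varepsilon'+C_{\varepsilon'}\eta)\sum|Q|\,\|\phi\|_Q$. Choose first $\varepsilon'$ and then $\eta$ small. Now apply (2.3) and (2.4), noting that $r_n\to0$.

(c) Take $r_n'=Kr_n$ with $K$ a large power of 2. There are at most $2^{n/K^d}$ sets $S$. By Hoeffding's inequality, the claim fails at a given $t$ with probability at most $2e^{-cn}$. The indicator of failure is predictable. By (2.6), the expected number of event times at which it fails is at most $Cne^{-cn}$. ∎

Apply (c) with $S=[0,1)^d$, and take $\chi(v)=|v-u|-|u|$. For $\phi\in\Theta$, $u\in\mathbb R$ and an event time $t$, this gives

$$R_{nt}|\phi-u|\ge k_1\|\phi-u\|_{L_1}-\tfrac14k_1|X|\,|u|-\Delta_t(\phi).$$

Since $\int\phi=0$, we have $\|\phi-u\|_{L_1}\ge|X|\,|u|$. Hence

$$\|\phi\|_{L_1}+|u|\le C\{R_{nt}|\phi-u|+\Delta_t(\phi)\}. \tag{2.8}$$

### 2.3. Existence and a representation for the estimate

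Put $\hat w(t)=1/s_n(\theta_{n\mu},t)$ and $w_\mu(t)=1/s(\theta_\mu,t)$.

**Lemma 2.3.** *For every $\mu>0$, $\theta_\mu$ exists and is unique. If $\mu\le1$, then $\mu\|\theta_\mu\|_1^2\le C$ and $c\le w_\mu\le C$.*

*Whp, $\theta_{n\mu}$ exists and is unique for every $\mu>0$. Moreover, for all $\mu\le1$ with $n\mu^{d/2m}\ge\kappa$,*

$$\mu\|\theta_{n\mu}\|_1^2\le C,\qquad\int\hat w\,d\bar N\ge c,\qquad\hat w(t)\le C\ \text{ at every event time}.$$

**Proof.** Let $\theta\in\Theta$, and at an event time put $u_t=\log s_n(\theta,t)$. Then $R_{nt}(\theta-u_t)_+\le R_{nt}e^{\theta-u_t}=1$. Taking $\chi(v)=(v-u_t)_+-(u_t)_-$ and using Lemma 2.2(c),

$$k_1\int_X(\theta-u_t)_+\le1+\Delta_t(\theta)+\tfrac14k_1|X|(u_t)_-.$$

The integral is at least $|X|(u_t)_-$, so it is bounded by $C\{1+\Delta_t(\theta)\}$.

The probability measure $\pi_t^0=e^{\theta_0}R_t/s(\theta_0,t)$ has density between $c$ and $C$. Therefore

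$$u_t-\pi_t^0\theta=\pi_t^0|\theta-u_t|-2\pi_t^0(\theta-u_t)_+\ge c(\|\theta\|_{L_1}+|u_t|)-C\{1+\Delta_t(\theta)\}.$$

Since $P=\int\pi_t^0\,dN_0(t)$,

$$l_n(\theta)=\int(u_t-\pi_t^0\theta)\,d\bar N+\int\pi_t^0\theta\,d(\bar N-N_0)-(P_n-P)\theta.$$

By Assumption A(iii) and integration by parts, the middle term is $o_p(1)\|\theta\|_{L_1}$, uniformly in $\theta$. Lemma 2.2(b) with small $\varepsilon$ now gives

$$l_n(\theta)\ge c\|\theta\|_{L_1}+c\int|u_t|\,d\bar N-C-Cr_n^mJ(\theta)^{1/2}. \tag{2.9}$$

So the continuous convex functional $l_{n\mu}$ is coercive on $\Theta$ and has a minimizer. The difference $g$ of two minimizers has $J(g)=0$ and is constant on the risk set at every event time. Then (2.8) and Lemma 2.2(b) give $\|g\|_{L_1}\le C\varepsilon\|g\|_{L_1}$, whence $g=0$.

If $n\mu^{d/2m}\ge\kappa$, then $r_n^{2m}\le C\mu$. From $l_{n\mu}(\theta_{n\mu})\le l_n(0)\le0$, (2.9) and (2.4), we obtain

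$$\|\theta_{n\mu}\|_{L_1}+\mu\|\theta_{n\mu}\|_1^2+\int|\log\hat w|\,d\bar N\le C.$$

Jensen's inequality gives $\int\hat w\,d\bar N\ge c$.

By (2.3), $\sum_{Q\in\mathcal D_{r_n'}}|Q|\,\|\theta_{n\mu}\|_Q\le C$. Hence $|\theta_{n\mu}|\le C$ on a union $S$ of these cubes with $|S\cap X|\ge|X|/2$. Lemma 2.2(c) gives $R_{nt}(S)\ge k_1|X|/4$, so $\hat w(t)\le C$.

The same argument applies to $l$, with all fluctuation terms equal to zero. It gives existence, uniqueness and $\mu\|\theta_\mu\|_1^2+\int|\log w_\mu|\,dN_0\le C$. Since $s(\theta_\mu,t)\asymp\int_X e^{\theta_\mu}$ for every $t$, it follows that $w_\mu\asymp1$. ∎

Define $H_w=\int w(t)R_{nt}\,d\bar N(t)$ and $H^\mu=\int w_\mu(t)R_t\,dN_0(t)$. The variational equations are

$$\mu a(\theta_{n\mu},\phi)+H_{\hat w}(\phi e^{\theta_{n\mu}})=P_n\phi,\qquad\mu a(\theta_\mu,\phi)+H^\mu(\phi e^{\theta_\mu})=P\phi \tag{2.10}$$

for $\phi\in\Theta$. With a local penalty both also hold for $\phi=1$, and hence for all $\phi\in W_2^m$.

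## 3. Error analysis

For integer $m$, $x\in X$ and the ball $B(x,r)$, define

$$\|\phi\|_{x,r}^2=r^{-d}\sum_{|\alpha|\le m}r^{2|\alpha|}\int_{X\cap B(x,r)}(\partial^\alpha\phi)^2.$$

Properties of these norms and the deterministic regularity result, Theorem A.1, are in the Appendix.

**Theorem 3.1 (Systematic error bound).** *Theorem 1(i) and the first assertion of Theorem 3 hold. In either setting, for $\mu\le\mu_0$,*

$$\max_{Q\in\mathcal D_h}\|\theta_\mu\|_Q\le C. \tag{3.1}$$

*For a local penalty, also $\sup_x\|\theta_\mu\|_{x,h}\le C$.*

**Proof.** Take a kernel whose Fourier transform is smooth, compactly supported and equal to one near the origin. Convolve $\theta_0^e$ with it at bandwidth $h$, subtract the mean over $X$, and call the result $\tilde\theta$. Boundedness of $\theta_0$ gives $h^{|\alpha|}|\partial^\alpha\tilde\theta|\le C_\alpha$ for every $\alpha$. Plancherel's identity gives, for $b\le p$,

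$$\|\tilde\theta-\theta_0\|_b\le Ch^{m(p-b)}\|\theta_0\|_p,\qquad\varepsilon_h:=\|\tilde\theta-\theta_0\|_0+h^m\|\tilde\theta\|_1\le Ch^{mp}\|\theta_0\|_p. \tag{3.2}$$

On any uniformly bounded subset of $\Theta$,

$$l(\theta)-l(\theta_0)=\int\{\log\pi_t^0e^{\theta-\theta_0}-\pi_t^0(\theta-\theta_0)\}\,dN_0\asymp\|\theta-\theta_0\|_0^2.$$

Indeed, the integrand is comparable to the variance of $\theta-\theta_0$ under $\pi_t^0$, and $\int_X(\theta-\theta_0)=0$. On such a subset, therefore,

$$l_\mu(\theta)-l_\mu(\tilde\theta)\ge c\|\theta-\tilde\theta\|_{(h)}^2-C\varepsilon_h^2. \tag{3.3}$$

*Local penalty.* Apply Theorem A.1(a) to the second equation in (2.10), with $G=G'=P$, $H=H'=H^\mu$ and $\rho=Kh$. Its hypotheses hold by Lemma 2.3. We obtain $\sup_x\|\theta_\mu\|_{x,Kh}\le C$, where we may take $K>2\sqrt d$. By (A.3) this gives (3.1) and the bounds on $\|\theta_\mu\|_{x,h}$ and $\|\theta_\mu\|_{L_\infty}$.

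Thus (3.3) applies to $\theta_\mu$, and

$$\|\theta_\mu-\tilde\theta\|_{(h)}\le C\varepsilon_h. \tag{3.4}$$

Together with (2.4) and (3.2), this proves (1.5).

In the Hölder case, construct $\tilde\theta$ from the given extension. Then

$$|\tilde\theta-\theta_0|+h^m\max_{|\alpha|\le m}|\partial^\alpha\tilde\theta|\le Ch^{mp}.$$

By (3.4), $|s(\theta_\mu,t)-s(\theta_0,t)|\le Ch^{mp}$. So $P-e^{\tilde\theta}H^\mu$ has density bounded by $Ch^{mp}$. For $\phi$ vanishing outside $B(x,r)$, with $r\ge h$, it follows that

$$|P\phi-H^\mu(\phi e^{\tilde\theta})-\mu a(\tilde\theta,\phi)|\le Ch^{mp}r^{d/2}\|\phi\|_{(r)}.$$

Theorem A.1(b) with $\theta_*=\tilde\theta$, together with (3.4), gives $\|\theta_\mu-\tilde\theta\|_{x,h}\le Ch^{mp}$ for every $x$. The supremum norm bound follows.

*General penalty, $mp>d/2$.* If $\varepsilon_h=0$, then $\theta_0=\theta_\mu=0$. Otherwise consider the sphere $\|\theta-\tilde\theta\|_{(h)}=L\varepsilon_h$ in $\Theta$, for a large constant $L$. By (2.4) and (3.2), $\|\theta-\tilde\theta\|_{L_\infty}\le1$ on this sphere once $\mu_0$ is small. The right side of (3.3) is positive there, so convexity gives (3.4) and hence (1.5). Finally, (2.2) gives $\|\theta_\mu-\tilde\theta\|_Q\le Ch^{-d/2}\varepsilon_h\le C$, which proves (3.1). ∎

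At event times define

$$w^0(t)=1/s_n(\theta_\mu,t),\qquad\pi_t=w^0(t)e^{\theta_\mu}R_{nt},\qquad\Psi_t(g)=\log\pi_te^g-\pi_tg\ge0.$$

By (3.1) and Lemma 2.2(c), $w^0\asymp1$ and $cR_{nt}\le\pi_t\le CR_{nt}$. Also put

$$F_w(\phi)=(P_n-P)\phi-(H_w-H^\mu)(\phi e^{\theta_\mu}).$$

**Lemma 3.2.** *In the setting of Theorem 1 or Theorem 3, the following hold whp for all $\mu\le\mu_0$ with $n\mu^{d/2m}\ge\kappa$. If $0\le w\le C$ at event times, then*

$$|F_w(\phi)|\le C\sum_{Q\in\mathcal D_h}|Q|\,(\zeta_Q+|w-w_\mu|_n)\,\|\phi\|_Q. \tag{3.5}$$

*Moreover $|w^0-w_\mu|_n\le Cz_2(h)$, and for all $g\in\Theta$,*

$$l_{n\mu}(\theta_\mu+g)-l_{n\mu}(\theta_\mu)\ge\int\Psi_t(g)\,d\bar N+\mu J(g)-Cz_2(h)\|g\|_{(h)}. \tag{3.6}$$

**Proof.** Write

$$H_w-H^\mu=\int w(R_{nt}-R_t)\,d\bar N+\int(w-w_\mu)R_t\,d\bar N+\int w_\mu R_t\,d(\bar N-N_0).$$

The first measure has $\|\cdot\|_Q^*\le C\zeta_Q$. The second has density bounded by $C|w-w_\mu|_n$. The third has density bounded by $C\sup|\bar N-N_0|$, because $w_\mu(t)q(x,t)$ has uniformly bounded variation in $t$. Since $\|\phi e^{\theta_\mu}\|_Q\le C\|\phi\|_Q$ by (2.1) and (3.1), we obtain (3.5). Similarly,

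$$|w^0-w_\mu|_n\le C|(R_{nt}-R_t)e^{\theta_\mu}|_n\le C\sum_{Q\in\mathcal D_h}|Q|\zeta_Q\le Cz_2(h).$$

By (2.10), the left side of (3.6) equals $\int\Psi_t(g)\,d\bar N+\mu J(g)-F_{w^0}(g)$. Apply (3.5), the Cauchy–Schwarz inequality and (2.2). ∎

**Theorem 3.3 (Stochastic error bound).** *Theorem 1(ii), Theorem 1(iii) and the second assertion of Theorem 3 hold.*

**Proof.** In Steps 1–3 the penalty is local. Put $g=\theta_{n\mu}-\theta_\mu$, $e(x)=\|g\|_{x,h}$ and $\gamma=|\hat w-w_\mu|_n$.

*Step 1: the error in terms of $\gamma$.* Apply Theorem A.1(b) to the first equation in (2.10), with

$$G=P_n,\qquad G'=P,\qquad H=H_{\hat w},\qquad H'=\int\hat wR_t\,d\bar N,\qquad\theta_*=\theta_\mu.$$

Lemma 2.3 and Theorem 3.1 supply the constant $C_0$. Also $\|G-G'\|_Q^*+\|H-H'\|_Q^*\le C\zeta_Q$. Fix the threshold defining bad cubes so small that all other cubes meet the tolerance of Theorem A.1(b).

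Let $\rho(x)$ be the smallest dyadic $\rho\in[Kh,r_0]$ such that, for every dyadic $r\in[\rho,r_0]$, no bad cube of side $r$ meets $B(x,r)$. It exists whp when $\mu_0$ is small. If $\rho(x)=2r>Kh$, then $x$ lies within distance $r$ of a bad cube of side $r$. Lemma 2.2(a) therefore gives, for every fixed $j$,

$$\int_X(\rho(x)/h)^j\,dx\le K^j+C_j\sum_{r\ge h}(r/h)^jb_\eta(r)\le C_j. \tag{3.7}$$

The residual in Theorem A.1(b) is $F_{\hat w}$. Let $\zeta^*$ be the square root of the Hardy–Littlewood maximal function of $\sum_{Q\in\mathcal D_h}\zeta_Q^21_Q$. If $\phi$ vanishes outside $B(x,r)$, with $r\ge h$, only cubes meeting this ball contribute to (3.5). The Cauchy–Schwarz inequality and (2.2) give

$$|F_{\hat w}(\phi)|\le C\{\zeta^*(x)+\gamma\}r^{d/2}\|\phi\|_{(r)}.$$

Hence

$$e(x)\le C(\rho(x)/h)^{3m}\{\zeta^*(x)+\gamma+h^m\|g\|_{(h)}\}. \tag{3.8}$$

By Hölder's inequality, (3.7) and the maximal theorem, for $2\le k<\infty$,

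$$\|e\|_{L_k}\le C_k\{z_{2k}(h)+\gamma+h^m\|g\|_{(h)}\}. \tag{3.9}$$

Since $|X\cap B(x,h)|\ge ch^d$, Fubini's theorem gives $\|g\|_{(h)}\le C\|e\|_0$. Taking $k=2$ and $\mu_0$ small, we conclude that

$$\|g\|_{(h)}\le C\{z_4(h)+\gamma\}. \tag{3.10}$$

*Step 2: the risk set weights.* As $\theta_{n\mu}$ is the minimizer, (3.6) gives

$$\int\Psi_t(g)\,d\bar N+\mu J(g)\le Cz_2(h)\|g\|_{(h)}. \tag{3.11}$$

Let $d_t=\pi_t|g-\pi_tg|$. We have $e^u-u\ge e^{-|u|}+|u|$, and $v\mapsto e^{-v}+v$ is convex. Jensen's inequality thus gives

$$\Psi_t(g)\ge\log(e^{-d_t}+d_t)\ge c\min(1,d_t^2).$$

By (2.8), $|\pi_tg|\le C\{d_t+\Delta_t(g)\}$. At event times both $\hat w$ and $w^0$ are at most $C$, and $\log(w^0/\hat w)=\pi_tg+\Psi_t(g)$. Therefore

$$(\hat w-w^0)^2\le C\min\{1,|\pi_tg|+\Psi_t(g)\}^2\le C\{\Psi_t(g)+\Delta_t(g)^2\}.$$

Integrate against $d\bar N$, and use Lemma 2.2(b), Lemma 3.2, (3.11) and $r_n^{2m}\le C\mu$. This gives

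$$\gamma^2\le Cz_2(h)^2+C\varepsilon^2\|g\|_{(h)}^2+C_\varepsilon z_2(h)\|g\|_{(h)}.$$

The constant in (3.10) does not depend on $\varepsilon$. Choosing $\varepsilon$ small and combining the two inequalities, we obtain

$$\|g\|_{(h)}+\gamma\le Cz_4(h). \tag{3.12}$$

*Step 3: conclusion for local penalties.* Lemma 2.1, (2.4) and (3.12) give (1.6). By (A.3), $h^{|\alpha|}|\partial^\alpha g(x)|\le Ce(x)$, so (3.9) gives (1.7).

Now suppose $n\mu^{d/2m}\ge\kappa\log n$, so that $nh^d\ge\log n$. For a constant $L\ge1$ and all dyadic $r\ge Lh$, Lemma 2.1 gives $z_\infty(r)\le CL^{-d/2}+o_p(1)$ uniformly. The term containing $A_n$ is uniformly negligible because either $r^d\le n^{-1/2}$ or $nr^d\ge n^{1/2}$. So for large $L$ no cube of side at least $Lh$ is bad, and $\rho(x)\le Ch$ everywhere. Since $\zeta^*\le z_\infty(h)$, (3.8) and (3.12) give $\sup_xe(x)\le Cz_\infty(h)$. This proves the case $k=\infty$.

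*Step 4: general penalties.* Here we use the standard convexity argument, as in Huang and Su (2021), with Lemma 2.1 providing the uniformity. Let $\bar\zeta_t=\max_{Q\in\mathcal D_h}\|R_{nt}-R_t\|_Q^*$. If $n\mu_n^{d/m}\to\infty$, then

$$|\bar\zeta|_n\le h^{-d/2}z_2(h)=o_p(1)\quad\text{uniformly in }\mu\in[\mu_n,\mu_0].$$

Let $g\in\Theta$ satisfy $\|g\|_{L_\infty}\le1$, and put $u=\pi_tg$. By (2.1) and (2.2),

$$\Psi_t(g)\ge cR_{nt}(g-u)^2\ge c\|g-u\|_0^2-C\bar\zeta_t\{\|g-u\|_0^2+\mu J(g)\}.$$

For a small fixed $\varepsilon$, the times with $\bar\zeta_t\le\varepsilon$ carry at least half the mass of $d\bar N$ whp. Since $\|g-u\|_0\ge\|g\|_0$ and $\Psi_t\ge0$,

$$\int\Psi_t(g)\,d\bar N+\mu J(g)\ge c\|g\|_{(h)}^2.$$

On the sphere $\|g\|_{(h)}=Lz_2(h)$ we have $\|g\|_{L_\infty}\le1$ whp, by (2.4). For a large constant $L$, the right side of (3.6) is therefore positive there. Convexity gives $\|\theta_{n\mu}-\theta_\mu\|_{(h)}\le Lz_2(h)$, and (1.6) follows from Lemma 2.1 and (2.4). ∎

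Below the threshold, the partial likelihood can be improved by ordering the fitted values according to the survival times. The next proof shows that such an improvement forces the fitted values to spread out.

**Proof of Theorem 2.** Write $\mu=\mu_n$, $v=v_n(\mu)$, $\hat\theta=\theta_{n\mu}$ and $s=2m/d>1$. Then $\mu n^s=v^{-s}$. Fix $0<e_1<\min(1,s/2)$ and put $V=v^{e_1}\le n$.

Label the subjects so that $T_1\ge\dots\ge T_n$, placing a failure last among tied subjects. Failure times are almost surely distinct. The number $D$ of failures satisfies $D/n\to N_0(1)>0$, and

$$\Lambda(\theta):=nl_n(\theta)+D\log n=\sum_{i:\delta_i=1}\log\sum_{j\le i}e^{\theta(x_j)-\theta(x_i)}.$$

*A competitor.* Let $\rho_i$ be the smaller of $n^{-1/d}$ and the distance from $x_i$ to its nearest neighbour. The covariates have the bounded density $q(\cdot,0)$. So for $u\le1$, the expected number of subjects with $n\rho_i^d<u$ is at most $Cnu$.

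Call $i$ isolated if $n\rho_i^d\ge1/V$. At each isolated $x_i$ place a fixed smooth bump, rescaled to radius $\rho_i/2$ and height $Vi/n$. Let $\theta^\circ$ be the sum of these bumps. Their supports are disjoint, so

$$E\,\mu J(\theta^\circ)\le C\mu V^2E\sum_{i\text{ isolated}}\rho_i^{d-2m}\le Cv^{-s}V^2\Big(1+\int_{1/V}^1u^{1-s}du\Big)\to0.$$

Also $\sum_{j\le i}e^{\theta^\circ(x_j)}\le(2n/V)e^{Vi/n}$, and there are $O_p(n/V)$ nonisolated subjects. Hence

$$\Lambda(\theta^\circ)\le D\log(n/V)+O_p(n).$$

Centering $\theta^\circ$ leaves $\Lambda$ unchanged and does not increase $J$.

*A lower bound on $\Lambda(\hat\theta)$.* Let $U=1+D^{-1}\sum_{\delta_i=1}|\hat\theta(x_i)|$, and let $D_j$ count the failures with $\lfloor\hat\theta(x_i)\rfloor=j$. Keep only terms from the same bin in each inner sum. This gives

$$\Lambda(\hat\theta)\ge\sum_j\log(D_j!)-D\ge\sum_jD_j\log D_j-2D\ge D\log\frac D{3U}-3D.$$

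The last step is Gibbs' inequality, applied with the distribution on $\mathbb Z$ proportional to $e^{-|j|/U}$. Its normalizing constant is at most $3U$.

Comparing $\hat\theta$ with the centered $\theta^\circ$ gives $\mu J(\hat\theta)\le(D/n)\log(U/V)+O_p(1)$. Therefore

$$V/U=O_p(1),\qquad\mu J(\hat\theta)\le O_p(1)\,U^2/V^2. \tag{3.13}$$

*Passage to the $L_2$ norm.* Fix $e_2>(s-2e_1)/(s-1)$ and a dyadic $r$ with $nr^d\asymp v^{-e_2}$. Let $n_Q$ be the number of covariate values in $Q\in\mathcal D_r$. Then $E\sum n_Q^2\le n+Cn^2r^d\le Cn$.

Now $U-1\le CD^{-1}\sum n_Q\|\hat\theta\|_Q$. By (2.2) and (3.13),

$$(U-1)^2\le O_p(1)\,v^{e_2}\{\|\hat\theta\|_0^2+r^{2m}J(\hat\theta)\}\le O_p(1)\{v^{e_2}\|\hat\theta\|_0^2+v^{s-2e_1-(s-1)e_2}U^2\}.$$

The last term is $o_p(U^2)$, and $U\to\infty$ in probability. So $v^{2e_1-e_2}/\|\hat\theta\|_0^2=O_p(1)$. The exponent $2e_1-e_2$ can be made arbitrarily close to $\min\{s,s/(s-1)\}=\xi_0$. Since $\|\theta_\mu\|_0\le C$, the first assertion follows.

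In the second assertion, sufficiency is Theorem 1(ii). For necessity, pass to a subsequence along which $n\mu_n^{d/2m}\to0$, and apply the first assertion with $\xi=1$ to $\max(\mu_n,n^{-4m/d})$. ∎

## APPENDIX

We use two known inequalities. The first is due to Pinelis and Sakhanenko (1986). If $Z_i$ are iid centered elements of a separable Hilbert space with $E\|Z_i\|^j\le\frac12j!B^{j-1}$ for all integers $j\ge2$, then

$$\Pr\Big(\Big\|\frac1n\sum Z_i\Big\|>u\Big)\le2\exp\Big\{-\frac{nu^2}{2B(1+u)}\Big\}. \tag{A.1}$$

The second is the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $Z_i$ be independent centered elements of a separable Banach space with finite $j$th moments, $j>2$. Let $\sigma^2$ be the supremum of $\sum_iEf(Z_i)^2$ over linear functionals $f$ of norm at most one. Then

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge2E\Big\|\sum Z_i\Big\|+u\Big)\le e^{-u^2/(3\sigma^2)}+C_ju^{-j}\sum E\|Z_i\|^j. \tag{A.2}$$

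**Proof of Lemma 2.1.** The process $\bar N-N_0$ is a martingale plus $\int_0^\cdot\{s_n(\theta_0,t)-s(\theta_0,t)\}\lambda_0(t)\,dt$. By Doob's inequality its supremum is $O_p(n^{-1/2})$. This has the required form, since $n^{-1/2}=r^{d/2}(nr^d)^{-1/2}$.

For the other two terms of (2.7), let $\nu_i$ be either $\int\delta_{x_i(t)}dN_i(t)$ or, for a fixed $t$, $y_i(t)\delta_{x_i(t)}$. Here $\delta_x$ is the unit mass at $x$. In both cases, uniformly in $t$,

$$E(\nu_i\phi)^2\le C\|\phi\|_0^2,\qquad E\nu_i(S)^j\le Cj!\,|S|\quad(j\ge1).$$

These bounds are immediate in the second case. In the first case, the left bound follows from the martingale isometry and boundedness of $\int\lambda_i$. For the right bound, let $T$ be the first event time of subject $i$ with $x_i(T)\in S$. Then $\Pr(T\le1)\le C|S|$. Optional sampling for the supermartingale $\exp\{N_i(t)-(e-1)\int_0^t\lambda_i\}$ gives $E[e^{\nu_i(S)};T\le1]\le C|S|$, which suffices.

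Put $V_Q=(nr^d)^{1/2}\|n^{-1}\sum_i(\nu_i-E\nu_i)\|_Q^*$. Since $\|\nu_i\|_Q^*\le C\nu_i(Q)/|Q|$, inequality (A.1) applies with $B=Cr^{-d}$. It gives

$$\Pr(V_Q>u)\le2\exp\Big\{-\frac{cu^2}{1+u(nr^d)^{-1/2}}\Big\}.$$

For finite $k$ let $Y_r=(\sum_{Q\in\mathcal D_r}|Q|V_Q^k)^{1/k}$. The tail bound shows that $EY_r\le C$ for $r\ge r_n$.

Now $Y_r=\|\sum Z_i\|$, where $Z_i=(r^d/n)^{1/2}r^{d/k}(\nu_i-E\nu_i)$ is regarded as an element of the $\ell_k$ sum of the Hilbert spaces with norms $\|\cdot\|_Q^*$. We have

$$\|Z_i\|\le C(nr^d)^{-1/2}r^{d/k}\{1+\nu_i(X)\},\qquad\text{so}\qquad\sum_iE\|Z_i\|^{2k}\le Cr^d.$$

The exponent conjugate to $k$ is at most 2. Hence a functional of norm at most one maps $Z_i$ to $(nr^d)^{-1/2}r^{d/k}(\nu_i-E\nu_i)\phi$, for some $\phi$ with $\|\phi\|_0^2\le Cr^d$. Thus $\sigma^2\le Cr^{2d/k}$, and (A.2) with $j=2k$ gives

$$\Pr(Y_r>C+u)\le Cr^du^{-2k}.$$

Let $\beta=d/(4k)$ and $A=\sup_rr^{-\beta}(Y_r-C)_+$. Summing over dyadic $r$ gives $\Pr(A>u)\le Cu^{-2k}\sum_rr^{d/2}$. So $Y_r\le C+Ar^\beta$ for all $r\ge r_n$, with $EA^2\le C$.

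For $k=\infty$ put $Y_r=\max_QV_Q/\{\log(e/r)\}^{1/2}$. When $nr^d\ge\log n$ we have $\log(e/r)\le Cnr^d$. A union bound then gives $\Pr(Y_r>C+u)\le Cr^de^{-cu}$, and the same conclusion follows.

This proves the bound for $P_n-P$. For $R_{nt}-R_t$, the variable $A=A(t)$ is predictable, so $E|A|_n^2\le C$ by (2.6). By Minkowski's inequality, the contribution of this term to $z_k(r)$ is at most

$$(nr^d)^{-1/2}|Y_r|_n\le(nr^d)^{-1/2}\{C\bar N(1)^{1/2}+|A|_nr^\beta\},$$

with the extra logarithmic factor when $k=\infty$. ∎

**Local regularity result.** The rest of the Appendix is deterministic, and the penalty is local. By Assumption A(iv), there is a dyadic $r_0$ such that for $x\in X$ and $r\le r_0$, the set $X\cap B(x,r)$ is star-shaped with respect to a ball of radius $cr$. After rescaling, these sets are uniformly Lipschitz. The Sobolev, product and interpolation inequalities therefore hold on them with uniform constants.

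Let $\omega$ be a fixed smooth cutoff with $0\le\omega\le1$, rescaled to equal one on $B(x,r/2)$ and to have compact support in $B(x,r)$. For $|\alpha|<m-d/2$ and $Q\in\mathcal D_r$,

$$\begin{gathered}\sup_{X\cap B(x,r)}r^{|\alpha|}|\partial^\alpha\phi|\le C\|\phi\|_{x,r},\qquad\|\phi^2\|_{x,r}\le C\|\phi\|_{x,r}^2,\\ \|\omega\phi\|_Q\le Cr^{-d/2}\|\omega\phi\|_{(r)}\le C\|\phi\|_{x,r}.\end{gathered} \tag{A.3}$$

Fix $C_0\ge1$, and let $h$ be dyadic with $C_0^{-1}\le\mu h^{-2m}\le C_0$. Let $G,H$ be finite nonnegative measures on $X$, and let $G',H'$ have densities in $[C_0^{-1},C_0]$. Suppose that $\theta\in W_2^m$ satisfies $\mu\|\theta\|_1^2\le C_0$ and

$$\mu a(\theta,\phi)+H(\phi e^\theta)=G\phi\qquad\text{for all }\phi\in W_2^m. \tag{A.4}$$

Given a tolerance $\eta\in(0,1]$ and a power $K$ of 2, call a dyadic $\rho\in[Kh,r_0]$ *admissible at $x$* if

$$\|G-G'\|_Q^*+\|H-H'\|_Q^*\le\eta$$

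whenever $r\in[\rho,r_0]$ is dyadic and $Q\in\mathcal D_r$ meets $B(x,r)$.

**Theorem A.1 (Regularity above a minimal radius).** *The constants below depend only on $C_0$, $X$, the penalty and, in (a), $\sigma$.*

*(a) For every $\sigma>0$, if $\eta$ is small enough and $K$ large enough, then $\|\theta\|_{x,\rho}\le\sigma\rho^{2m}/\mu$ whenever $\rho$ is admissible at $x$.*

*(b) Let $\theta_*\in W_2^m$ satisfy $\sup_y\|\theta_*\|_{y,h}\le C_0$, and define its residual*

$$F(\phi)=G\phi-H(\phi e^{\theta_*})-\mu a(\theta_*,\phi).$$

*Suppose that $|F(\phi)|\le fr^{d/2}\|\phi\|_{(r)}$ for every dyadic $r\in[h,r_0]$ and every $\phi$ vanishing outside $B(x,r)$. If $\eta$ is small enough and $K$ large enough, then for every $\rho$ admissible at $x$,*

$$\|\theta-\theta_*\|_{x,h}\le C(\rho/h)^{3m}\{f+\mu\|\theta-\theta_*\|_1\}.$$

**Proof.** Let $[\phi]_r$ be the part of $\|\phi\|_{x,r}$ with $|\alpha|=m$. Put

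$$\bar I_r=r^{-d}\int_{X\cap B(x,r)}|\phi|,\qquad I_r=r^{-d}\int_X\omega|\phi|,\qquad\varepsilon=4^{-m-1}.$$

Expand $a(\phi,\omega\phi)$ by Leibniz' rule. The terms in which $\omega$ is not differentiated sum to at least $cr^{d-2m}[\phi]_{r/2}^2$. Every other term contains a derivative of $\phi$ of order less than $m$. By interpolation, the scaled $L_2$ norm of such a derivative is at most $\delta[\phi]_r+C_\delta\bar I_r$, for any $\delta>0$. Consequently there is a constant $C_1>0$ with

$$2[\phi]_{r/2}^2\le\varepsilon^2[\phi]_r^2+C\bar I_r^2+C_1r^{2m-d}a(\phi,\omega\phi).$$

Define $\mathcal N_r=[\phi]_r+L\bar I_r$, where $L\ge1$ and $\varepsilon^2L^2\ge C$. This norm is equivalent to $\|\phi\|_{x,r}$. Since $\bar I_{r/2}\le2^dI_r$,

$$\mathcal N_{r/2}^2\le\varepsilon^2\mathcal N_r^2+C_1r^{2m-d}a(\phi,\omega\phi)+C_2I_r^2. \tag{A.5}$$

In what follows, $r\in[\rho,r_0]$ is dyadic and $\tau=\tau_r=\mu r^{-2m}$. Note that $\tau\le C_0K^{-2m}$ and $\tau_{r/2}=4^m\tau_r$.

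(a) Take $\phi=\theta$ in (A.5), and test (A.4) with $\omega\theta$. For all real $u$ we have $ue^u\ge(C_0^2+1)u_+-C$. Also $H\omega\le Cr^d$. Hence

$$\mu a(\theta,\omega\theta)\le G(\omega\theta)-(C_0^2+1)H\{(\omega\theta)_+\}+Cr^d.$$

At most $3^d$ cubes of $\mathcal D_r$ meet $B(x,r)$. By (2.5) and (A.3), replacing $G,H$ by $G',H'$ changes the right side by at most $\delta r^d\mathcal N_r$, where $\delta\to0$ as $\eta\to0$. The density bounds then give

$$\tau r^{2m-d}a(\theta,\omega\theta)\le-I_r/C_0+C+\delta\mathcal N_r.$$

We may assume $\sigma\le C_1/(C_0C_2)$. Suppose that $\tau\mathcal N_r\le\sigma$. Then (A.5) gives

$$(\tau\mathcal N_{r/2})^2\le\varepsilon^2\sigma^2+C\tau+C_1\delta\sigma+\tau I_r(C_2\tau I_r-C_1/C_0).$$

The last term is nonpositive because $I_r\le\mathcal N_r$. For $\eta$ small and $K$ large, the others sum to at most $4^{-2m}\sigma^2$. Thus $\tau_{r/2}\mathcal N_{r/2}\le\sigma$.

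At the initial radius,

$$\tau_{r_0}\mathcal N_{r_0}\le C\mu\|\theta\|_1\le C\mu^{1/2}\le CK^{-m}\le\sigma.$$

Induction gives $\tau_\rho\mathcal N_\rho\le\sigma$. Since $\sigma$ may be arbitrarily small and the norms are equivalent, (a) follows.

(b) Now take $\phi=g=\theta-\theta_*$ in (A.5). Covering $X\cap B(x,r)$ by balls of radius $h$ shows that $\|\theta_*\|_{x,r}\le C(r/h)^m$. Also $|\theta_*|\le C$. By (a) and (A.3), for any given $\sigma>0$ we can arrange that $\tau(1+|g|)\le\sigma$ on $X\cap B(x,r)$, for all the radii under consideration.

Equation (A.4) gives

$$\mu a(g,\omega g)+H\{\omega e^{\theta_*}g(e^g-1)\}=F(\omega g).$$

On the ball, $g(e^g-1)\ge g^2/(1+|g|)\ge\tau g^2/\sigma$. By admissibility, (A.3) and the Cauchy–Schwarz inequality,

$$r^{-d}H(\omega g^2)\ge cI_r^2-C\eta\mathcal N_r^2.$$

Also $|F(\omega g)|\le Cfr^d\mathcal N_r$. Therefore

$$r^{2m-d}a(g,\omega g)\le\frac{Cf}\tau\mathcal N_r-\frac c\sigma I_r^2+\frac{C\eta}\sigma\mathcal N_r^2.$$

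Substitute this in (A.5). Choose $\sigma$ so small that the coefficient of $I_r^2$ is nonpositive, and then choose $\eta$ small. We obtain $\mathcal N_{r/2}^2\le2\varepsilon^2\mathcal N_r^2+Cf\mathcal N_r/\tau$, so that $\mathcal N_{r/2}\le2\varepsilon\mathcal N_r+Cf/\tau$. By the choice of $\varepsilon$,

$$\tau_{r/2}\mathcal N_{r/2}\le\tfrac12\tau_r\mathcal N_r+Cf.$$

Iterating from $r_0$ gives $\tau_\rho\mathcal N_\rho\le C(f+\mu\|g\|_1)$. Finally, $\|g\|_{x,h}\le(\rho/h)^{d/2}\|g\|_{x,\rho}$, $\tau_\rho^{-1}\le C_0(\rho/h)^{2m}$ and $d/2<m$. ∎
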